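# A short proof of the Bernstein–von Mises theorem for conditional Bayesian posteriors in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Narisetty and Yang (2023) gave a normal approximation, in total variation, to the conditional Bayesian posterior of $q$ regression coefficients $\vartheta$ in the presence of $d$ nuisance coefficients. We give a short, self-contained proof that compares score functions instead of means and covariance matrices. We work in the setting of their proof: Gaussian noise of known variance, a flat prior on $\vartheta$, a well-conditioned residual design nearly orthogonal to the nuisance covariates, nuisance posteriors that concentrate in $\ell_1$ norm and in fitting error, and sparsity levels with $q(s_1+s_2)\log d=o(\sqrt n)$. Apart from the posterior mass of poorly concentrated nuisance draws, the error is of order $\sqrt q\,(s_1+s_2+s_1\|\vartheta^*\|_1)\log d/\sqrt n$. This yields the published rate $q(s_1+s_2)\log d/\sqrt n$ whenever $\|\vartheta^*\|_1=O(\sqrt q)$, which under their assumptions includes every bounded $q$. For growing $q$, the published statement also allows larger $\|\vartheta^*\|_1$. A spike and slab example with $s_1=s_2=1$ shows that it is then false and that our rate is attained.

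**MSC2020 subject classifications:** Primary 62J05; secondary 62F15.

**Keywords and phrases:** Bernstein–von Mises theorem, conditional Bayesian posterior, Fisher divergence, high dimensional linear model, sparsity.

## 1. Introduction

### 1.1. Problem setting

A regression study often targets a few coefficients while adjusting for a very large number of controls. Shrinkage priors make the adjustment possible, but the bias they introduce can invalidate credible intervals for the target. We study this problem in the model

$$Y=X\vartheta^*+Z\eta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is $n\times q$ and $Z$ is $n\times d$. The design may be fixed or random, $\varepsilon$ is independent of it, and $\sigma$ is known. The target is $\vartheta^*$, and $q$ may grow with $n$.

Wu, Narisetty and Yang (2023), hereafter WNY, remove the bias by regressing the residuals of $Y$ on the residuals of $X$, with both sets of residuals drawn from Bayesian regressions on $Z$. Their main theorem says that the resulting distribution of $\vartheta$ is close to the normal law one would use if the nuisance parameters were known. Our purpose is to prove this by a simpler argument.

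### 1.2. Existing approaches to normal approximation

Residual on residual regression is classical in semiparametric statistics (Robinson, 1988). In sparse models, Belloni, Chernozhukov and Hansen (2014) and Zhang and Zhang (2014) use near orthogonality to obtain asymptotically normal estimators. The $\ell_1$–$\ell_\infty$ estimate in our proof comes from this literature and also appears in WNY.

Among Bayesian methods, Yang (2019) and Castillo et al. (2024) obtain normal limits through a reparametrization of the likelihood, and Ojha and Narisetty (2023) develop conditional posteriors for logistic regression. Javurek et al. (2026) prove a stability theorem for generalized posteriors with orthogonal losses and cross-fitted nuisance estimates. Rosa (2026) derives semiparametric approximations in the bounded Lipschitz metric by Stein's method. These results concern other posteriors. The only earlier proof we know of the theorem considered here is that of WNY.

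Our tool comes from work on approximate posteriors. Huggins et al. (2018), Dehaene (2019) and Kasprzak, Giordano and Broderick (2022) control approximation errors by the Fisher divergence, the mean squared difference of two score functions. The last of these combines Pinsker's inequality with a logarithmic Sobolev inequality. Lemma 1 below is that combination for two normal laws, where the inequality of Gross (1975) reduces to a short calculation. We include the calculation and claim no novelty for the lemma.

### 1.3. Our contributions

Like WNY, we condition on the nuisance draw and apply Pinsker's inequality. They then estimate the mean, trace and log-determinant terms of the Kullback–Leibler divergence separately, which requires perturbation bounds for inverse Gram matrices and least squares operators. We replace all of these estimates by the single identity (3.1) for the difference of the scores. The identity contains no matrix inverse. Its terms are inner products covered directly by the assumptions, together with one noise term.

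The published statement cannot be proved word for word, because it is false for some sequences with growing $q$. Under the assumptions of Section 2.2, which are those used in the original proof, Theorem 1 gives a bound for every $\vartheta^*$. This bound implies the published rate when $\|\vartheta^*\|_1=O(\sqrt q)$, and improves it by a factor $\sqrt q$ when $\|\vartheta^*\|_1$ is bounded. Proposition 1 shows that the order $\sqrt q$ in this condition cannot be increased.

Section 2 defines the posterior, states the results and compares them with the published theorem. Section 3 contains the proofs, and Section 4 is a brief discussion.

## 2. Methodology and results

### 2.1. Methodology

Write $X=Z\gamma^*+\omega^*$, with $\gamma^*$ a $d\times q$ matrix, and put $\varphi^*=\gamma^*\vartheta^*+\eta^*$. Then

$$Y-Z\varphi^*=\omega^*\vartheta^*+\varepsilon.\tag{2.1}$$

A subscript $j$ on a matrix denotes its $j$th column.

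The procedure of WNY draws $\gamma$ from a posterior $\Pi_{X|Z}$ for the regression of $X$ on $Z$. Independently, it draws $\varphi$ from a posterior $\Pi_{Y|Z}$ for the regression of $Y$ on $Z$. Both regressions use Gaussian working likelihoods, sparsity priors on the coefficients and inverse gamma priors on the variances. Finally, $\vartheta$ is drawn from the normal law

$$P_{\gamma,\varphi}(d\vartheta)\propto\exp\Big\{-\frac{\|Y-Z\varphi-(X-Z\gamma)\vartheta\|_2^2}{2\sigma^2}\Big\}\,d\vartheta .$$

If $X-Z\gamma$ is rank deficient, let $P_{\gamma,\varphi}$ be the standard normal law; this choice plays no role. The prior on $\vartheta$ is flat, as in the proof of WNY, and Remark 2 treats proper priors.

With $\Delta=(X,Y,Z)$, the conditional Bayesian posterior is the mixture

$$\Pi(\cdot\mid\Delta)=\int P_{\gamma,\varphi}\;d\Pi_{X|Z}(\gamma)\,d\Pi_{Y|Z}(\varphi).$$

By (2.1), the true nuisance values give

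$$U:=P_{\gamma^*,\varphi^*}=N\big(\hat\vartheta,\ \sigma^2(\omega^{*T}\omega^*)^{-1}\big),\qquad \hat\vartheta=\vartheta^*+(\omega^{*T}\omega^*)^{-1}\omega^{*T}\varepsilon .$$

We compare these laws in the distance $\|P-Q\|_{TV}=\sup_S|P(S)-Q(S)|$.

### 2.2. Theoretical results

As in WNY, $d$ is at least a constant multiple of $n$. The quantities $\lambda$, $M_i$ and $c_i$ are positive constants.

**Assumption 1.** *There is a matrix $\Sigma$ with smallest eigenvalue at least $\lambda$ such that:*

1. *$\|\omega^{*T}\omega^*/n-\Sigma\|_2\le M_1\sqrt{q/n}$ on an event $E_1$ of probability at least $1-n^{-c_1}$;*
2. *$\max_j\|Z^T\omega_j^*\|_\infty\le M_2\sqrt{n\log d}$ on an event $E_2$ of probability at least $1-d^{-c_2}$.*

**Assumption 2.** *We have $\|\vartheta^*\|_1\le M_0q$. Each $\gamma_j^*$ has at most $s_1\ge1$ nonzero entries, and $\eta^*$ has at most $s_2$. With $s=s_1+s_2$, we have $qs\log d=o(\sqrt n)$.*

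The nuisance posteriors must concentrate at the usual sparse rates. We express these through the sets

$$K(k)=\Big\{b\in\mathbb R^d:\ \|b\|_1\le M_3k\sqrt{\log d/n},\ \ \|Zb\|_2\le M_3\sqrt{k\log d}\Big\}.$$

**Assumption 3.**

1. *On an event $E_3$ of probability at least $1-qd^{-c_3}$, we have $\Pi_{X|Z}\{\gamma_j-\gamma_j^*\notin K(s_1)\}\le M_4d^{-c_3}$ for every $j$.*
2. *On an event $E_4$ of probability at least $1-d^{-c_4}$, we have $\Pi_{Y|Z}\{\varphi-\varphi^*\notin K(s)\}\le M_4d^{-c_4}$.*

Assumption 3 remains true when $c_3$ is lowered, so we take $c_3<\min(c_2,c_4)$.

These are the assumptions of WNY with two points made explicit. First, the smallest eigenvalue of $\Sigma$ is bounded below uniformly in $n$. Second, the fitting error $\|Z(\varphi-\varphi^*)\|_2$ is controlled. Their proof uses both, although the second is absent from their displayed assumption; Section 2.3 shows that it cannot be omitted. We do not need their $\ell_2$ concentration bounds.

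**Theorem 1** (Normal approximation). *Under Assumptions 1–3, for all large $n$ and with probability at least $1-n^{-c_1}-(q+2)d^{-c_3}$,*

$$\|\Pi(\cdot\mid\Delta)-U\|_{TV}\le C\,\frac{\sqrt q\,(s+s_1\|\vartheta^*\|_1)\log d}{\sqrt n}+(q+1)M_4d^{-c_3}.\tag{2.2}$$

*The constant $C$ depends only on $\sigma,\lambda,M_2,M_3$ and $c_4$. In particular, the first term is $O(qs\log d/\sqrt n)$ if $\|\vartheta^*\|_1=O(\sqrt q)$, and hence whenever $q$ or $\|\vartheta^*\|_2$ is bounded.*

**Remark 1.** WNY print the second term as $2M_3d^{-c_3}$, without the union bound over the columns of $\gamma$. If $c_3\ge1/2$, our second term is $O(q/\sqrt n)$ and is absorbed by their first. In general, their form follows with $c_3/3$ in place of $c_3$. Indeed, the probability bound is then vacuous unless $q+2<d^{c_3/3}$, in which case $(q+1)M_4d^{-c_3}\le2M_3d^{-c_3/3}$ for large $n$.

**Remark 2.** Theorem 1 also holds, with $C$ depending on $R$, for any prior density $\pi_\vartheta$ such that $r=\pi_\vartheta/\pi_\vartheta(\vartheta^*)$ satisfies

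$$|r(\vartheta)-1|\le R\min\{1,\|\vartheta-\vartheta^*\|_2\}.$$

For fixed $q$ and $\vartheta^*$, this covers every bounded Lipschitz density that is positive at $\vartheta^*$. The proof is in Section 3.2.

**Corollary 1.** *Under Assumptions 1–3 and the flat prior, let $\delta_n$ be the right side of (2.2). For $h\in\mathbb R^q\setminus\{0\}$, let $I$ be the equal-tailed $(1-\alpha)$ credible interval for $h^T\vartheta$. Then, for all large $n$,*

$$|P(h^T\vartheta^*\in I)-(1-\alpha)|\le4\delta_n+n^{-c_1}+(q+2)d^{-c_3}.$$

### 2.3. Comparison with the published theorem

WNY state the rate $qs\log d/\sqrt n$ for all $\|\vartheta^*\|_1\le M_0q$. Their proof bounds the Euclidean norm of the $q$-vector $\omega^{*T}Z(\varphi-\gamma\vartheta^*-\eta^*)$ by $O(qs\log d)$. The argument given yields this bound only for each coordinate, so a factor $\sqrt q$ is lost. The next result shows that no other argument can recover it. The mechanism is the regularization-induced confounding described by Hahn et al. (2018), accumulated over $q$ columns.

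**Proposition 1.** *Let $\sigma=1$, $s_1=s_2=1$, $d\ge n$ and $q\log d=o(\sqrt n)$. Let $\vartheta^*=\tau v$, where $v=q^{-1/2}(1,\dots,1)^T$, $\tau\le\sqrt q$ and $\tau\to\infty$. Suppose that the columns of $X$ are fitted separately, with fixed inverse gamma priors on all working variances. Suppose also that the priors of $\varphi$ and of each $\gamma_j$ put mass at least $1-d^{-3}$ at the origin.*

*Then there are a fixed design and a vector $\eta^*$ for which Assumptions 1–3 hold with $c_3=1/2$, as do the $\ell_2$ bounds of WNY, and for which, with probability tending to one,*

$$\|\Pi(\cdot\mid\Delta)-U\|_{TV}\ge c\min\Big\{1,\ \frac{\sqrt q\,\|\vartheta^*\|_1\log d}{\sqrt n}\Big\}.$$

*Here $c>0$ is an absolute constant.*

A spike and slab prior with a point mass spike and inclusion probability $d^{-4}$ qualifies. Since $\|\vartheta^*\|_1=\tau\sqrt q$, the published rate fails however slowly $\|\vartheta^*\|_1/\sqrt q$ diverges. For instance, take $\vartheta^*=(1,\dots,1)^T$, $q=\lfloor n^{2/5}\rfloor$ and $d=\lceil n^{\log n}\rceil$. The published bound then tends to zero for every $c_3>0$, while the distance stays bounded away from zero.

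We turn to the fitting error of $\varphi$. Suppose $\|Zb\|_2^2\le\kappa n\|b\|_2^2$ for all $s$-sparse $b$, with $\kappa$ constant. Splitting an arbitrary $b$ into blocks of $s$ coordinates, in decreasing order of magnitude, gives

$$\|Zb\|_2\le\sqrt{\kappa n}\,\big(\|b\|_2+\|b\|_1/\sqrt s\big).$$

For such designs, the fitting error bound follows from the $\ell_1$ and $\ell_2$ bounds displayed by WNY, after enlarging $M_3$.

For general designs it cannot be omitted. Take $q=\sigma=s_1=s_2=1$, $d=n$, $\vartheta^*=0$, $\|\omega^*\|_2^2=n$, $Z^T\omega^*=0$ and $\|Z_1\|_2=n$. With $e_1$ the first coordinate vector, set

$$\gamma^*=n^{-1}\sqrt{\log d}\;e_1,\qquad \eta^*=\sqrt{\log d/n}\;e_1,$$

and use point mass priors at zero. Every displayed assumption of WNY holds. The posterior is normal with variance $1/(n+\log d)$ and mean $(\sqrt n\log d+X^T\varepsilon)/(n+\log d)$. This mean lies $\log d+O_P(1)$ standard deviations from $\hat\vartheta$, so the distance tends to one.

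## 3. Technical proofs

### 3.1. Proof for Theorem 1

**Lemma 1.** *Let $P=N(\mu,A^{-1})$, $Q=N(\nu,B^{-1})$ and $g=\nabla\log(dP/dQ)$. Then*

$$\|P-Q\|_{TV}^2\le\frac{E_Q\|g\|_2^2}{4\lambda_{\min}(A)}.$$

*Proof.* We have $g(\vartheta)=(B-A)(\vartheta-\nu)+A(\mu-\nu)$. Pinsker's inequality, the formula for the divergence between normal laws, and $\log x\le x-1$ applied to the eigenvalues of $A^{-1}B$ give

$$\begin{aligned}4\|P-Q\|_{TV}^2\le2D_{KL}(Q\|P)&=\operatorname{tr}(AB^{-1}-I)+\log\det(A^{-1}B)+(\mu-\nu)^TA(\mu-\nu)\\&\le\operatorname{tr}(AB^{-1}+A^{-1}B-2I)+(\mu-\nu)^TA(\mu-\nu)\\&=E_Q\big[g^TA^{-1}g\big].\qquad\square\end{aligned}$$

*Proof of Theorem 1.* We work on $E_1\cap\dots\cap E_4$ with $n$ large, and $C$ may change from line to line. Let

$$\mathcal G=\{\gamma:\gamma_j-\gamma_j^*\in K(s_1)\text{ for all }j\}.$$

Call a draw *good* if $\gamma\in\mathcal G$ and $\varphi-\varphi^*\in K(s)$. By Assumption 3, the other draws have posterior mass at most $(q+1)M_4d^{-c_3}$.

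**The scores.** Fix a good draw, and put $D=Z(\gamma-\gamma^*)$ and $\omega=X-Z\gamma=\omega^*-D$. Since $\|D\|_F^2\le M_3^2qs_1\log d=o(n)$, Assumption 1 shows that $\omega^{*T}\omega^*$ and $\omega^T\omega$ both have smallest eigenvalue at least $\lambda n/2$. By (2.1), the gradient $g$ of $\log(dP_{\gamma,\varphi}/dU)$ satisfies

$$\begin{aligned}\sigma^2g(\vartheta)&=\omega^T(Y-Z\varphi-\omega\vartheta)-\omega^{*T}(Y-Z\varphi^*-\omega^*\vartheta)\\&=\omega^TD\vartheta-\omega^TZ(\varphi-\varphi^*)+D^T\omega^*(\vartheta-\vartheta^*)-D^T\varepsilon .\end{aligned}\tag{3.1}$$

For $k\ge s_1$ and $b\in K(k)$,

$$|\omega_j^{*T}Zb|+|D_j^TZb|\le\|Z^T\omega_j^*\|_\infty\|b\|_1+\|D_j\|_2\|Zb\|_2\le Ck\log d .$$

Thus the entries of $\omega^TD$ and $D^T\omega^*$ are at most $Cs_1\log d$ in absolute value, and those of $\omega^TZ(\varphi-\varphi^*)$ are at most $Cs\log d$. Therefore

$$\sigma^2\|g(\vartheta)\|_2\le C\sqrt q\,\log d\,\big(s+s_1\|\vartheta^*\|_1+s_1\sqrt q\,\|\vartheta-\vartheta^*\|_2\big)+\|D^T\varepsilon\|_2 .$$

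**Averaging.** Apply Lemma 1 to $P_{\gamma,\varphi}$ and $U$, and average over the draws. Convexity of total variation and the Cauchy–Schwarz inequality give

$$\|\Pi(\cdot\mid\Delta)-U\|_{TV}\le\frac{C}{\sqrt n}\Big\{\sqrt q\,\log d\,\big(s+s_1\|\vartheta^*\|_1+s_1\sqrt{R_1}\big)+\sqrt{R_2}\Big\}+(q+1)M_4d^{-c_3},\tag{3.2}$$

where

$$R_1=q\,E_U\|\vartheta-\vartheta^*\|_2^2=q\,(\varepsilon^TH_1\varepsilon+\sigma^2\operatorname{tr}H_1),\qquad H_1=\omega^*(\omega^{*T}\omega^*)^{-2}\omega^{*T},$$

$$R_2=\int_{\mathcal G}\|D^T\varepsilon\|_2^2\,d\Pi_{X|Z}=\varepsilon^TH_2\varepsilon,\qquad H_2=\int_{\mathcal G}DD^T\,d\Pi_{X|Z}.$$

Here $\operatorname{tr}H_1\le2q/(\lambda n)$ and $\operatorname{tr}H_2\le M_3^2qs_1\log d$.

**The noise.** Set $H_1=0$ if $\omega^*$ is rank deficient. Both $H_i$ are then positive semidefinite functions of $(X,Z)$ alone. Given the design, and unless $H_i=0$, the ratio $\varepsilon^TH_i\varepsilon/(\sigma^2\operatorname{tr}H_i)$ is a convex combination of $\chi_1^2$ variables. Since $Ee^{\chi_1^2/4}=\sqrt2$, Jensen's and Markov's inequalities yield

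$$P\big(\varepsilon^TH_i\varepsilon>4c_4\sigma^2\operatorname{tr}(H_i)\log d\big)\le\sqrt2\,d^{-c_4},\qquad i=1,2 .$$

Outside these two events,

$$R_1\le Cq^2\log d/n\le C,\qquad R_2\le Cqs_1\log^2d,\tag{3.3}$$

and (3.2) becomes (2.2). The excluded events have total probability at most

$$n^{-c_1}+d^{-c_2}+qd^{-c_3}+4d^{-c_4}.$$

For large $n$ this is at most $n^{-c_1}+(q+2)d^{-c_3}$, because $c_3<\min(c_2,c_4)$. $\square$

### 3.2. Proofs for Remark 2 and Corollary 1

*Proof of Remark 2.* For a good draw, let $p$ and $u$ be the densities of $P_{\gamma,\varphi}$ and $U$. The prior replaces $p$ by $rp/\int rp$. Since $|\int rp-1|\le\|rp-u\|_1$, the total variation distance from this density to $u$ is at most

$$\|rp-u\|_1\le(1+R)\|p-u\|_1+R\,E_U\|\vartheta-\vartheta^*\|_2 .$$

The first term is averaged as before. By (3.3), the second is at most $CR\sqrt{q\log d/n}$, which (2.2) absorbs. $\square$

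*Proof of Corollary 1.* The posterior distribution function $F$ of $h^T\vartheta$ is continuous and strictly increasing. Hence $I$ covers exactly when $F(h^T\vartheta^*)\in(\alpha/2,1-\alpha/2)$.

When $\omega^*$ has full rank, put $T=U\{\vartheta:h^T\vartheta\le h^T\vartheta^*\}$. This variable is uniform given the design, because $\hat\vartheta\sim N(\vartheta^*,\sigma^2(\omega^{*T}\omega^*)^{-1})$. Otherwise, let $T$ be an independent uniform variable.

On the event of Theorem 1, $|F(h^T\vartheta^*)-T|\le\delta_n$. On that event, coverage therefore agrees with $T\in(\alpha/2,1-\alpha/2)$ unless $T$ is within $\delta_n$ of an endpoint. This has probability at most $4\delta_n$. $\square$

### 3.3. Proof for Proposition 1

*Proof.* Choose $\omega^*$ with $\omega^{*T}\omega^*=nI_q$, and any $Z$ with $Z^T\omega^*=0$ and $\|Z_1\|_2^2=n$. Set $\gamma_j^*=\sqrt{\log d/n}\,e_1$ for every $j$, and $\eta^*=-\gamma^*\vartheta^*$. Then Assumptions 1 and 2 hold with $c_1=c_2=1$, and

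$$\varphi^*=0,\qquad X=\omega^*+\sqrt{q\log d/n}\;Z_1v^T,\qquad Y=\tau\omega^*v+\varepsilon .$$

We first show that the nuisance posteriors concentrate at the origin. Consider the regression of a vector $y$ on $Z$ with coefficient prior $\pi$. After integrating the variance against an inverse gamma prior with parameters $(\alpha_0,\beta_0)$, the likelihood ratio of $b$ to $0$ is

$$L(b)=\Big(1+\frac{x}{2\beta_0+\|y-Zb\|_2^2}\Big)^{n/2+\alpha_0},\qquad x=\|y\|_2^2-\|y-Zb\|_2^2 .$$

The posterior mass of $\{b\ne0\}$ is at most $2\int_{b\ne0}L\,d\pi$. Take $n$ large.

For $y=X_j$, we have $\|y-Zb\|_2^2\ge n$ and $x\le\log d$. Hence $L\le d$, and this mass is at most $2d^{-2}$.

For $y=Y$, projection onto $\omega^*v$ gives $\|y-Zb\|_2\ge|\tau\sqrt n+\xi|$ for all $b$, where $\xi=v^T\omega^{*T}\varepsilon/\sqrt n$ is standard normal. This lower bound exceeds $\sqrt{2n}$ with probability at least $1-e^{-n}\ge1-1/d$. In that case $L\le1+e^{x/2}$, where $x=2\varepsilon^TZb-\|Zb\|_2^2$. Since $Ee^{x/2}=1$, Fubini's theorem and Markov's inequality bound the mass by $4d^{-2}$ with probability at least $1-2/d$.

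Assumption 3 and its $\ell_2$ counterpart now hold with $M_3=2$, $M_4=4$, $c_3=1/2$ and $c_4=3/4$. Moreover, with probability tending to one,

$$\|\Pi(\cdot\mid\Delta)-P_{0,0}\|_{TV}\le4(q+1)d^{-2}.$$

It remains to compare $P_{0,0}$ with $U$. Put $n'=n+q\log d$, so that $X^TXv=n'v$. Under $P_{0,0}$,

$$v^T\vartheta\sim N\big((n\tau+v^TX^T\varepsilon)/n',\ 1/n'\big).$$

The half-space $\{v^T\vartheta\le v^T\hat\vartheta\}$ has mass $1/2$ under $U$. Its mass under $P_{0,0}$ is $\Phi(\zeta)$, where $\Phi$ is the standard normal distribution function and

$$\zeta=\frac{\tau q\log d}{\sqrt{n'}}+\sqrt{n'}\Big(\frac{\omega^*v}{n}-\frac{Xv}{n'}\Big)^T\varepsilon\ \sim\ N\Big(\frac{\tau q\log d}{\sqrt{n'}},\ \frac{q\log d}{n}\Big).$$

Thus $\zeta=(1+o_P(1))\,\tau q\log d/\sqrt n$, and $\tau q=\sqrt q\,\|\vartheta^*\|_1$. The claim follows because $\Phi(t)-1/2\ge\min(1,t)/3$ for $t\ge0$, and $4(q+1)d^{-2}$ is of smaller order than this lower bound. $\square$

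## 4. Discussion

The normal approximation follows from one identity for the scores and one estimate for inner products. The proof uses only two properties of the nuisance posteriors: they concentrate as in Assumption 3, and the posterior of $\gamma$ does not depend on $Y$. It therefore applies unchanged to variational approximations or point estimates with the same properties.

Identity (3.1) also explains the dependence on the signal. In the term $\omega^TD\vartheta$, the errors of the $q$ first-stage regressions are added with weights $\vartheta_j$, and Proposition 1 shows that they need not cancel. We have shown that the resulting rate is attained when $s_1=s_2=1$. We have not determined its optimal dependence on growing sparsity levels.
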